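# Tight Risk Bounds of Stochastic Gradient Descent Ascent for Smooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The known risk bound of stochastic gradient descent ascent (SGDA) for $L$-smooth convex-concave problems contains a factor $\exp(L^2\eta^2T/2)$, where $\eta$ is the step size and $T$ is the number of iterations. No such factor appears in smooth convex minimization. We determine how much of it is real. With $n$ examples and $\eta\asymp n^{-1/2}$, let $\Gamma=\min\{1,n^{-1/2}\exp(L^2\eta^2T/2)\}$. Up to logarithmic factors, the averaged iterate has worst-case excess primal risk $\Gamma$, strong primal-dual risk $\Gamma$, and weak primal-dual risk $n^{-1/2}+\Gamma^2$. The constants in the exponents are exact. Thus the known bound on the weak risk can be squared, down to the statistical limit, and it cannot be improved further. In particular, SGDA can overfit a smooth convex-concave problem on a bounded domain after $O(\log n)$ passes, whereas SGD generalizes on smooth convex problems for $o(\sqrt n)$ passes. This overfitting already occurs in dimension $O(n)$.

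## 1 Introduction

Minimax problems arise in adversarial learning, robust optimization and AUC maximization. They are commonly solved by running SGDA for several passes over a training set, and it is important to know how many passes are safe.

For smooth convex minimization, a gradient step is nonexpansive. Hardt et al. (2016) deduced that SGD has generalization error $O(\eta T/n)$, which allows $o(\sqrt n)$ passes when $\eta\asymp n^{-1/2}$. A descent-ascent step can instead expand distances by $\sqrt{1+L^2\eta^2}$. For $T\ge n$, Lei et al. (2021) bounded the weak primal-dual (PD) risk of averaged SGDA by

$$
O\Big(\frac{\eta T}{n}\exp\big(L^2\eta^2T/2\big)+\eta+\frac1{\eta T}\Big).\tag{1.1}
$$

This is optimal for a constant number of passes and vacuous after $O(\log n)$ passes.

There are reasons to suspect that the exponential factor is an artifact. In the standard examples the expansion comes from rotation, which averaging cancels. The domain is bounded, so the iterates cannot diverge. Finally, the known constructions in which multi-pass gradient methods overfit on bounded convex problems steer the iterates with a nonsmooth loss.

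In this paper we show that the factor is real, and we identify its exact effect on each of the usual measures of risk. Table 1 lists the results. Our contributions are as follows.

1. We prove that the strong PD risk of SGDA is at most linear in its stability, and that the weak PD risk is at most *quadratic* in it. This improves (1.1).

2. We prove lower bounds that match both upper bounds within logarithmic factors, at the standard step size and for every $n\le T\le n^3$. The bounds on the primal and strong risks are attained by bilinear games.

3. We construct smooth problems of dimension $O(n)$ on which SGDA has constant risk after $O(\eta^{-2}\log n)$ iterations. We also show that, for a fixed large number of passes, smoothness $L=\sqrt{\log n}$ already forces weak PD risk $\Omega(1/\log n)$.

Section 1.1 reviews related work and Section 2 formulates the problem. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

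### 1.1 Related Work

We first review minimax problems. Zhang et al. (2021) studied the weak and strong PD risks of empirical saddle points. Lei et al. (2021) proved (1.1), together with a primal bound under strong concavity. Ozdaglar et al. (2022) removed strong concavity at the price of a square root of the stability. Bassily et al. (2023) obtained nearly optimal strong PD risk with a different algorithm. Zeng et al. (2026) extended the stability analysis to biased and unbounded gradients; their bound for SGDA assumes $L^2\eta^2T\le1$.

The closest lower bound is in Remark 1 of Farnia and Ozdaglar (2021). They observed that the generalization gap of unconstrained GDA on $\langle w,z-v\rangle$ grows exponentially. That gap equals $\langle w,\mathbb Ez-\frac1n\sum_iz_i\rangle$, so it grows only because $w$ diverges. With bounded data and a bounded domain it is $O(n^{-1/2})$ in expectation. We know of no earlier lower bound showing an exponential factor under the assumptions of (1.1).

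We now turn to convex minimization. Shalev-Shwartz et al. (2010) used coordinate masks to construct bad empirical minimizers, and Feldman (2016) used codes to make the dimension linear. Amir et al. (2021), Livni (2024) and Vansover-Hager et al. (2025) made gradient methods reach such points on nonsmooth losses. We borrow the masks, the codes, and the plan of recording the sample in the iterate. The new ingredient is the mechanism that moves the iterate when the loss is smooth.

**Table 1.** Results for $L=1$, $\eta=n^{-1/2}$ and $K=T/n\in[1,n^2]$ passes. C-C means convex-concave. All losses are Lipschitz and smooth.

| Problem | Reference | Measure | Rate |
|---|---|---|---|
| Convex (SGD) | Hardt et al. (2016) | Excess risk | $O(K/\sqrt n)$ |
| C-C | Lei et al. (2021) | Weak PD | $O(Ke^{K/2}/\sqrt n)$ |
| C-C | Ozdaglar et al. (2022) with (2.2) | Strong PD | $O(\sqrt K e^{K/4}/n^{1/4})$ |
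| C-C | Theorem 2 | Weak PD | $\widetilde\Theta(n^{-1/2}+\min\{1,e^K/n\})$ |
| C-C | Theorem 2 | Strong PD, primal | $\widetilde\Theta(\min\{1,e^{K/2}/\sqrt n\})$ |
| C-C, dimension $O(n)$ | Theorem 3 | All three | $\Omega(1)$ if $K\ge C\log n$ |

## 2 Problem Formulation

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathbb P$. For a loss $f$ on $\mathcal W\times\mathcal V\times\mathcal Z$, let $F(w,v)=\mathbb E_zf(w,v;z)$ and $F_S(w,v)=\frac1n\sum_if(w,v;z_i)$. All norms are Euclidean. We use the assumptions of Lei et al. (2021), with the radii and the Lipschitz constant normalized to one.

**Assumption 1.** The sets $\mathcal W,\mathcal V$ are closed convex subsets of finite-dimensional unit balls, and they contain the origin. For every $z$, the loss is convex in $w$ and concave in $v$, with $\|\nabla_wf\|\le1$ and $\|\nabla_vf\|\le1$.

**Assumption 2.** For every $z$, the gradient of $f(\cdot,\cdot;z)$ is $L$-Lipschitz on $\mathcal W\times\mathcal V$.

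Write $u=(w,v)$, $\mathcal U=\mathcal W\times\mathcal V$ and $g(u;z)=(\nabla_wf,-\nabla_vf)$. SGDA starts at $u_0=0$, draws independent uniform indices $i_t\in[n]$, and computes

$$
u_{t+1}=\mathrm{Proj}_{\mathcal U}\big(u_t-\eta g(u_t;z_{i_t})\big),\qquad \bar u_T=(\bar w_T,\bar v_T)=\frac1T\sum_{t=0}^{T-1}u_t .\tag{2.1}
$$

**Definition 1 (Population Risks).** Let $R(w)=\sup_vF(w,v)$, and take expectations over $S$ and the indices. The weak PD risk, excess primal risk and strong PD risk are

$$
\begin{aligned}
\triangle^w&=\sup_v\mathbb EF(\bar w_T,v)-\inf_w\mathbb EF(w,\bar v_T),\\
\triangle^p&=\mathbb ER(\bar w_T)-\inf_wR(w),\\
\triangle^s&=\mathbb E\big[\sup_vF(\bar w_T,v)-\inf_wF(w,\bar v_T)\big].
\end{aligned}
$$

Given $n,\eta,T,L$, we denote by $\mathcal R^w,\mathcal R^p,\mathcal R^s$ their suprema over all problems satisfying Assumptions 1 and 2.

We have $\max\{\triangle^w,\triangle^p\}\le\triangle^s\le4$. Each worst-case risk is $\Omega(n^{-1/2})$, by the classical lower bound for stochastic convex optimization (Nemirovski and Yudin, 1983), applied with $\mathcal V=\{0\}$. A tilde in $\widetilde O$ or $\widetilde\Theta$ hides powers of $\log n$.

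Suppose two datasets differ in one example, and let $u_t,u_t'$ be the corresponding iterates under the same indices. The proof of Theorem 2(b) of Lei et al. (2021) shows that, in expectation over the indices,

$$
\mathbb E\|u_t-u_t'\|^2\le\epsilon_t^2:=8e\,\eta^2\,\frac tn\Big(1+\frac tn\Big)\exp(L^2\eta^2t).\tag{2.2}
$$

By convexity, the same bound holds for $\bar u_t$. (Their Theorem 3(b) prints $L$ in the exponent; the stability bound it uses gives $L^2$, as in (1.1).)

## 3 Connecting Stability and Population Risks

The following theorem is proved in Appendix A. Let $\mathcal E=\eta+\frac1{\eta T}+\frac2{\sqrt T}$ be the usual bound on the optimization error.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge2$.*

*(a) The strong PD risk satisfies $\triangle^s\le\mathcal E+4/\sqrt n+12L\epsilon_T$.*

*(b) For every integer $t_0\in[1,T]$, the weak PD risk satisfies*

$$
\triangle^w\le\mathcal E+\frac2{\sqrt n}+\frac{8L}n+8L\epsilon_{t_0}+\frac{T\lceil\log_2n\rceil}{t_0}\,L\epsilon_T^2 .
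$$

**Remark 1.** Part (a) is a short consequence of the gradient generalization bound of Lei (2023). The point of Part (b) is that the final stability $\epsilon_T$ appears only through its square. Lei and Ying (2020) obtained a quadratic dependence for smooth nonnegative losses with small training error. Here no small-loss condition is needed. We use instead the slack in Jensen's inequality, which the usual analysis of averaging discards. If the gradients at $\bar u_T$ are far from those at the more stable point $\bar u_{t_0}$, this slack is large enough to pay for the difference.

## 4 SGDA: Lower Bounds

### 4.1 Population Risks

Our main result shows that both parts of Theorem 1 are tight. The three theorems of this subsection are proved in Appendix C.

**Theorem 2 (Tight risk bounds).** *Fix $L\ge1$ and $\alpha>0$. Let $n$ be sufficiently large, $\eta=\alpha/\sqrt n$ and $n\le T\le n^3$. Put*

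$$
\Gamma=\min\big\{1,\;n^{-1/2}\exp(L^2\eta^2T/2)\big\}.
$$

*(a) $\mathcal R^p=\widetilde\Theta(\Gamma)$ and $\mathcal R^s=\widetilde\Theta(\Gamma)$.*

*(b) $\mathcal R^w=\widetilde\Theta(n^{-1/2}+\Gamma^2)$.*

*The hidden constants and powers of $\log n$ depend only on $L$ and $\alpha$. The lower bounds also hold for every $\eta\le\alpha/\sqrt n$.*

**Remark 2.** Take $L=\alpha=1$ and let SGDA make $\rho\log n$ passes. For $0<\rho\le1$, the primal and strong risks are $n^{(\rho-1)/2+o(1)}$. The weak risk has two transitions. It keeps the optimal order $n^{-1/2}$ for $\rho<1/2$, equals $n^{\rho-1+o(1)}$ for $1/2\le\rho\le1$, and is $n^{-o(1)}$ afterwards. So (1.1) is polynomially loose for the weak risk, for which it was proved, and it has the right order for the two other risks.

The instances for Theorem 2 have exponential dimension. After a constant factor more iterations, linear dimension suffices and no logarithm is lost.

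**Theorem 3 (Overfitting in linear dimension).** *There are absolute constants $c_0,C>0$ such that the following holds for all large $n$. If $\eta\le n^{-1/2}$ and $C\eta^{-2}\log n\le T\le n^3$, then some problem of dimension $O(n)$ satisfies Assumptions 1 and 2 with $L=1$ and has $\min\{\triangle^w,\triangle^p\}\ge c_0$.*

**Remark 3.** In this range the expected empirical duality gap is at most $\mathcal E=O(\eta)$, so the failure is one of generalization. The time $\eta^{-2}\log n$ has the optimal order whenever $\eta\ge n^{-1+\delta}$ for a fixed $\delta>0$. Indeed, Theorem 1(a) gives vanishing risk at $T=\lceil\delta\eta^{-2}\log n\rceil$.

The last theorem concerns the tuning $T\asymp n$, $\eta\asymp T^{-1/2}$ of Lei et al. (2021).

**Theorem 4 (Dependence on smoothness).** *There are absolute constants $c_0,K_0>0$ with the following property. Fix an integer $K\ge K_0$, and let $\eta=n^{-1/2}$ and $T=Kn$. For all large $n$ and all $L\ge1$,*

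$$
\mathcal R^p\ge c_0r_L,\qquad\mathcal R^w\ge c_0r_L^2,\qquad\text{where } r_L=\min\big\{n^{-1/2}e^{KL^2/4},(\log n)^{-1/2}\big\}.
$$

**Remark 4.** With this tuning, SGD has excess risk $O(n^{-1/2})$ for every $L\le2\sqrt n$ (Hardt et al., 2016). For SGDA, $L=\sqrt{\log n}$ already destroys every polynomial rate.

### 4.2 A Hard Instance

Let $L\ge1$ and $\theta=1/(256\sqrt n)$. The instance has four parameters: a slack $\beta$, an effective step size $h>0$, a radius $r$, and an even recording time $t_1$. We require

$$
\begin{gathered}
n\le T\le n^3,\qquad\eta\le\frac{\log n}{\sqrt n},\qquad\frac1{\log n}\le\beta\le\frac1{16},\\
h\le(1-\beta)L\eta,\qquad h^2T\le\log^2n,\qquad r\le\frac1{4L},
\end{gathered}\tag{H1}
$$

$$
t_1\ge\max\Big\{\frac{\sqrt n}\eta,\;256\,n\log\frac{2+\eta^2T}\beta\Big\},\tag{H2}
$$

$$
\frac8\beta\exp\Big(\frac{5h^2t_1}2\Big)\le\frac r\theta\le2^{-11}\exp\Big(\frac{h^2}2\big((1-3\beta)T-5t_1\big)\Big).\tag{H3}
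$$

Note that (H3) implies $10t_1\le T$.

**Data.** An example is $z=(j,\sigma)$. The label $j$ is uniform on $[2n]$, and $\sigma\in\{\pm1\}$ is an independent sign with mean $-\beta$.

**Features.** Let $\mathcal A$ be the family of subsets of $[2n]$ of size at most $n$. Let $\mathcal D$ be the set of nonnegative unit vectors of $\mathbb R^{2n}$ whose support is in $\mathcal A$. For $p\in\mathcal D$, put $\vartheta_j=\min\{\pi/2,p_j/\theta\}$ and define $\Phi(p)\in\mathbb R^{\mathcal A}$ by

$$
\Phi(p)_A=\prod_{j\in A}\sin\vartheta_j\prod_{j\notin A}\cos\vartheta_j .
$$

This is a tensor-product feature map, as in Stoudenmire and Schwab (2016). Each $\Phi(p)$ is a nonnegative unit vector, and

$$
\langle\Phi(p),\Phi(p')\rangle=\prod_j\cos(\vartheta_j-\vartheta_j')\ge1-\frac12\sum_j(\vartheta_j-\vartheta'_j)^2 .
$$

Hence

$$
\theta^2\big(1-\langle\Phi(p),\Phi(p')\rangle\big)\le1-\langle p,p'\rangle.\tag{4.1}
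$$

Let $P_j$ be the projection of $\mathbb R^{\mathcal A}$ onto the coordinates $A$ with $j\notin A$. Then $P_j\Phi(p)=0$ whenever $p_j\ge2\theta$. On the other hand, $\mathbb E_jP_j$ is diagonal with entries at least $1/2$.

**Domains.** Inequalities between vectors are coordinatewise. The primal variable is $w=(m,b,x)\in\mathbb R^{2n}\times\mathbb R\times\mathbb R^{\mathcal A}$, and $\mathcal W$ is defined by

$$
\begin{gathered}
m\ge0,\qquad x\ge0,\qquad\|x\|\le r,\qquad(1-\theta^2)\|m\|\le b\le\tfrac14,\\
\langle p,m\rangle-\theta\langle\Phi(p),x\rangle\le b\quad\text{for all }p\in\mathcal D.
\end{gathered}
$$

The dual variable is $v=(c,y,\lambda,s,s')$ with $y,\lambda\in\mathbb R^{\mathcal A}$, and $\mathcal V$ is defined by

$$
c,s'\in[0,\tfrac14],\qquad y\ge0,\qquad\|y\|\le r,\qquad\|\lambda\|\le s\le\tfrac14 .
$$

SGDA starts at $b=c=1/4$, with all other variables zero. Translating this point to the origin puts both domains inside unit balls. We keep the untranslated coordinates.

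**Loss.** With $\kappa=\frac{\sqrt n}{16\eta t_1}$, $\nu=\frac1{8\eta t_1}$, $\gamma=\frac\beta2$ and $\tau=\frac{\beta r}8$, let

$$
\begin{aligned}
f(w,v;z)={}&-\kappa c\,m_j+\nu(b-2c)+\frac h\eta\,\sigma\langle x,y\rangle\\
&+\gamma\big(\langle\lambda,P_jx\rangle-\tau s\big)+\gamma s'\big(\|P_jx\|^2-\tau^2\big).
\end{aligned}\tag{4.2}
$$

This loss is convex in $w$ and affine in $v$. Since $\kappa\le1/16$, $\nu\le1/8$ and $hr/\eta\le1/4$, both partial gradients have norm at most $\frac1{32}+\frac14+\frac14+\gamma\le1$. The Hessian is block diagonal. Its $(m,c)$ block has norm $\kappa$, and the rest has norm at most $h/\eta+\gamma(1+2s'+2r)\le(1-\beta)L+\beta\le L$. So Assumptions 1 and 2 hold.

**Proposition 5.** *Assume (H1)–(H3), and let $n$ exceed an absolute constant. Then SGDA on this instance has*

$$
\triangle^p\ge\beta^2r/128\qquad\text{and}\qquad\triangle^w\ge\beta^3r^2/256 .
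$$

*The first bound also holds for the bilinear game obtained by deleting $s'$.*

**Remark 5.** The proof, given in Appendix B, follows three phases.

- *Recording.* The vector $m$ records the sample until the gate $c$ reaches zero.
- *Encoding.* As $b$ decreases, the projection trades $m$ for a seed $x$ of norm about $n^{-1/2}$, in the direction $\Phi(m/\|m\|)$.
- *Amplification.* The multiplier $y$ performs a reflected random walk, and $y_t\approx hQ_tx_t$ for an integer-valued queue $Q_t$. Each step therefore multiplies $x$ by about $1-h^2\sigma_tQ_t$. The time average of $-\sigma_tQ_t$ is about $1/2$, so $x$ grows like $\exp(h^2t/2)$.

The reflection turns the usual outward spiral into growth along a fixed ray, which averaging cannot cancel. The last two terms of (4.2) penalize this ray on fresh examples, but on few training examples. The projection is nonexpansive, so all of the exponential growth comes from the descent-ascent step.

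## 5 Conclusion

We determined, up to logarithmic factors, three worst-case population risks of multi-pass SGDA for smooth convex-concave problems at the standard step size. Smoothness protects SGDA for only $\Theta(\log n)$ passes, and the weak PD risk stays optimal for half of that time.

Some questions remain. As is usual for worst-case bounds, our instances depend on $n$, $\eta$ and $T$. They also use a specially designed convex domain, and we do not know whether the same rates hold on Euclidean balls. Our amplifier is driven by sampling noise, so full-batch GDA would need another construction.

# Appendix

## A Proof of Theorem 1

Restricting to the linear spans of $\mathcal W$ and $\mathcal V$ changes neither the iterates nor the risks. So we may assume that $\mathcal U$ has nonempty interior. Note that $\|u\|\le\sqrt2$ and $\|g\|\le\sqrt2$.

**Lemma A.1** (Lei, 2023, Theorem 4.4). *Let $\psi(\cdot;z)$ be differentiable with $\|\nabla\psi\|\le G$, and let $\Psi,\Psi_S$ be its population and empirical means. Suppose a randomized algorithm $M$ satisfies $\mathbb E_M\|\nabla\psi(M(S);z)-\nabla\psi(M(S');z)\|^2\le\epsilon^2$ for all $z$ and all $S,S'$ differing in one example. Then*

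$$
\mathbb E\|\nabla\Psi(M(S))-\nabla\Psi_S(M(S))\|\le4\epsilon+G/\sqrt n .
$$

Let $g_S$ be the empirical mean of $g$. Nonexpansiveness of the projection and telescoping give $\sum_{t<T}\langle g(u_t;z_{i_t}),u_t-u'\rangle\le1/\eta+\eta T$ for all $u'\in\mathcal U$. The vectors $g_S(u_t)-g(u_t;z_{i_t})$ are martingale differences with second moment at most $2$, so their sum has expected norm at most $\sqrt{2T}$. Therefore

$$
\mathbb E\sup_{u'\in\mathcal U}\frac1T\sum_{t<T}\langle g_S(u_t),u_t-u'\rangle\le\mathcal E.\tag{A.1}
$$

Convexity-concavity gives, for $u'=(w',v')$,

$$
f(w,v';z)-f(w',v;z)\le\langle g(u;z),u-u'\rangle.\tag{A.2}
$$

### A.1 Proof of Part (a)

By Jensen's inequality, (A.2) and (A.1),

$$
\triangle^s\le\mathcal E+\frac{2\sqrt2}T\sum_{t<T}\mathbb E\|\nabla F(u_t)-\nabla F_S(u_t)\|.
$$

By (2.2) and Lemma A.1, each expectation is at most $4L\epsilon_T+\sqrt{2/n}$. Part (a) follows. ∎

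### A.2 Proof of Part (b)

The usual bound on gradient differences by the Bregman divergence can fail on a proper convex subset (Drori, 2020). We use the following substitute.

**Lemma A.2.** *Let $\psi$ be convex with $L$-Lipschitz gradient on $\mathcal U$. For $a,b\in\mathcal U$, put $D(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle$. For every integer $J\ge1$,*

$$
\|\nabla\psi(b)-\nabla\psi(a)\|\le\sqrt{JL\,D(a,b)}+2^{-J}L\|b-a\| .
$$

*Proof.* The Baillon–Haddad inequality $\|\nabla\psi(u)-\nabla\psi(u')\|^2\le L\langle\nabla\psi(u)-\nabla\psi(u'),u-u'\rangle$ does hold on $\mathcal U$. If $\psi$ is $C^2$, the average $H$ of the Hessian along the segment satisfies $0\preceq H\preceq LI$, so $H^2\preceq LH$. Mollification in the interior and continuity give the general case.

Let $\varphi(t)=\psi(a+t(b-a))$ and $a_k=a+2^{-k}(b-a)$. Then

$$
\begin{aligned}
\sum_{k=1}^J\|\nabla\psi(a_{k-1})-\nabla\psi(a_k)\|^2&\le L\sum_{k=1}^J2^{-k}\big(\varphi'(2^{1-k})-\varphi'(2^{-k})\big)\\
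&\le L\int_0^1t\,d\varphi'(t)=L\,D(a,b).
\end{aligned}
$$

Apply the Cauchy–Schwarz inequality and add $\|\nabla\psi(a_J)-\nabla\psi(a)\|\le2^{-J}L\|b-a\|$. ∎

Fix $(w',v')\in\mathcal U$ and let $\psi(u;z)=f(w,v';z)-f(w',v;z)$. This function is convex and $L$-smooth in $u$, with $\|\nabla\psi\|\le\sqrt2$. It suffices to bound $\mathbb E\Psi(\bar u_T)$.

A superscript $(i)$ denotes the run in which $z_i$ is replaced by an independent copy. Put $\Delta_i=\bar u_T^{(i)}-\bar u_T$. By symmetry and smoothness,

$$
\begin{aligned}
\mathbb E\Psi(\bar u_T)&=\frac1n\sum_i\mathbb E\psi(\bar u_T^{(i)};z_i)\\
&\le\mathbb E\Psi_S(\bar u_T)+\frac1n\sum_i\mathbb E\langle\nabla\psi(\bar u_T;z_i),\Delta_i\rangle+\frac L2\epsilon_T^2.
\end{aligned}\tag{A.3}
$$

Let $D_i$ be the Bregman divergence of $\psi(\cdot;z_i)$ and let $J=\lceil\log_2n\rceil$. Lemma A.2 and Young's inequality give

$$
\langle\nabla\psi(\bar u_T;z_i)-\nabla\psi(\bar u_{t_0};z_i),\Delta_i\rangle\le\frac{t_0}TD_i(\bar u_{t_0},\bar u_T)+\frac{JLT}{4t_0}\|\Delta_i\|^2+\frac{8L}n .\tag{A.4}
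$$

Since $D_i$ is nonnegative and convex in its first argument,

$$
\frac{t_0}TD_i(\bar u_{t_0},\bar u_T)\le\frac1T\sum_{t<T}D_i(u_t,\bar u_T)=\frac1T\sum_{t<T}\psi(u_t;z_i)-\psi(\bar u_T;z_i).\tag{A.5}
$$

It remains to handle the gradient at $\bar u_{t_0}$. Replacing $\bar u_{t_0}$ by $\bar u^{(i)}_{t_0}$ in $\mathbb E\langle\nabla\psi(\bar u_{t_0};z_i),\bar u_T^{(i)}\rangle$ costs at most $\sqrt2L\epsilon_{t_0}$. The result equals $\mathbb E\langle\nabla\Psi(\bar u_{t_0}),\bar u_T\rangle$, because run $(i)$ is independent of $z_i$. So Lemma A.1 gives

$$
\begin{aligned}
\frac1n\sum_i\mathbb E\langle\nabla\psi(\bar u_{t_0};z_i),\Delta_i\rangle&\le\sqrt2L\epsilon_{t_0}+\mathbb E\langle\nabla\Psi(\bar u_{t_0})-\nabla\Psi_S(\bar u_{t_0}),\bar u_T\rangle\\
&\le5\sqrt2L\epsilon_{t_0}+2/\sqrt n .
\end{aligned}\tag{A.6}
$$

Insert (A.4)–(A.6) into (A.3). The terms $\Psi_S(\bar u_T)$ cancel, and $\frac1T\sum_{t<T}\mathbb E\Psi_S(u_t)\le\mathcal E$ by (A.1) and (A.2). Since $\frac12+\frac{JT}{4t_0}\le\frac{JT}{t_0}$, Part (b) follows. ∎

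## B Proof of Proposition 5

Write $z_{i_t}=(j_t,\sigma_t)$ and $\ell=\lceil\log^6n\rceil$. By (H1), both $h^2$ and $\eta^2$ are at most $n^{-1}\log^2n$. All asymptotic estimates below are uniform over the parameters allowed by (H1)–(H3).

### B.1 A Good Event

Let $N_j$ be the number of $t<t_1$ with $j_t=j$. Call an index $i\in[n]$ *recorded* if it is drawn at least $t_1/(4n)$ times in the first $t_1/2$ steps. For $t\ge t_1$, let $\chi_t$ be the indicator that $i_t$ is not recorded. Put $\varsigma=\tau^2/r^2=\beta^2/64$ and define two queues:

$$
Q_0=0,\quad Q_{t+1}=(Q_t+\sigma_t)_+;\qquad U_{t_1}=0,\quad U_{t+1}=(U_t+\chi_t-\varsigma)_+ .
$$

Call step $t$ a *reflection* if $Q_t=0$ and $\sigma_t=-1$. Let $k_t$ be the number of consecutive non-reflections immediately before time $t$. Let $k_t'$ be the least $k\ge0$ with $U_{t-k}=0$, so that $U_t\le k_t'$. Finally, put $d_t=\eta^2\chi_tk_t'$.

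**Lemma B.1.** *With probability at least $3/4$, all of the following hold up to time $T$.*

*(a) $\sum_jN_j^2\le32t_1^2/n$.*

*(b) Any $k\ge\ell$ consecutive signs $\sigma_t$ have their sum in $[-2\beta k,0)$.*

*(c) $k_t'\le\ell$ for all $t\ge t_1$, and $\sum_{t_1\le t<T}d_t\le1/100$.*

*Proof.* We have $\mathbb E\sum_jN_j^2\le t_1+t_1^2(\frac1n+\frac1{2n})\le\frac52t_1^2/n$. So (a) fails with probability at most $5/64$.

By Hoeffding's inequality, the mean sign in $S$ is within $\beta/4$ of $-\beta$ with probability $1-o(1)$. Given $S$, the average over a window of length $k$ deviates from this mean by more than $\beta/4$ with probability at most $2e^{-\beta^2k/32}$. There are at most $n^6$ windows, so (b) fails with probability $o(1)$.

Let $\delta$ be the fraction of unrecorded indices, and let $X=(2+\eta^2T)/\beta\ge32$. Chernoff's bound and (H2) give

$$
\mathbb E\delta\le e^{-t_1/(16n)}\le X^{-16}.\tag{B.1}
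$$

Hence $\Pr(\delta>\varsigma/2)\le2^{-7}$. Condition on the first $t_1$ indices and suppose $\delta\le\varsigma/2$. The $\chi_t$ are then independent Bernoulli variables with mean $\delta$. If $k_t'=k\ge1$, the preceding $k$ of them sum to more than $\varsigma k$, which has probability at most $e^{-\varsigma^2k/2}$. Thus $\max_tk_t'\le\ell$ with probability $1-o(1)$, and the conditional mean of $k_t'$ is at most $\sum_kke^{-\varsigma^2k/2}\le4\varsigma^{-4}$.

Since $\chi_t$ is conditionally independent of $k'_t$, Markov's inequality gives

$$
\Pr\Big(\delta\le\frac\varsigma2,\ \sum_td_t>\frac1{100}\Big)\le400\,\eta^2T\varsigma^{-4}\,\mathbb E\delta\le2^{33}X^{-8}\le2^{-7}.
$$

The failure probabilities sum to less than $1/4$. ∎

Sections B.2–B.4 are deterministic and take place on this event.

The last $k_t$ signs before time $t$ sum to $Q_t\ge0$. So (b) gives $Q_t\le k_t<\ell$. The number of reflections in $[t,t')$ equals $Q_{t'}-Q_t-\sum_{q=t}^{t'-1}\sigma_q$, which is at most $2\ell+2\beta(t'-t)$. Summing the identity $Q_{q+1}^2=Q_q^2+2\sigma_qQ_q+\mathbb I[q\text{ is not a reflection}]$ now yields

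$$
-\sum_{q=t}^{t'-1}\sigma_qQ_q\ge\frac{1-2\beta}2(t'-t)-\ell^2\qquad(0\le t\le t'\le T).\tag{B.2}
$$

We also need a fact about the cone $\{\|\lambda\|\le s\}$. Projection onto it multiplies $\lambda$ by a number in $[0,1]$, and it replaces the value of $\|\lambda\|+s$ by its positive part. In particular, $\lambda$, $s$ and $s'$ remain zero as long as $\|x_t\|\le\tau$.

### B.2 Recording

**Lemma B.2.** *At time $t_1$ we have $b=1/8$, and $c,x,y,\lambda,s,s'$ all vanish. Moreover $m_{t_1}=a_*p$, where $2^{-9}\le a_*\le1/8$ and $p\in\mathcal D$. The label $j$ of every recorded index satisfies $p_j\ge2\theta$.*

*Proof.* Let $\mu=\eta\kappa=\sqrt n/(16t_1)$. While the primal projection is inactive, $x=y=0$ and

$$
m_{t+1}=m_t+\mu c_t\mathbf e_{j_t},\qquad b_{t+1}=b_t-\frac1{8t_1},\qquad c_{t+1}=\Big(c_t-\mu m_{t,j_t}-\frac1{4t_1}\Big)_+ .
$$

For $t\le t_1$, these recursions give $m_{t,j}\le\mu N_j/4$. By Lemma B.1(a), $\|m_t\|\le1/8\le b_t$, so the projection is indeed inactive. Clearly $c_{t_1}=0$.

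For $t\le t_1/2$ we have $c_t\ge\frac14-\frac18-\frac{\mu^2}4\sum_jN_j^2\ge\frac1{16}$. Hence $\|m_{t_1}\|_1\ge\mu t_1/32=2^{-9}\sqrt n$. At most $n$ coordinates are nonzero, so $a_*\ge2^{-9}$. The label of a recorded index has $m_{t_1,j}\ge\mu t_1/(64n)=\theta/4$, and therefore $p_j\ge2\theta$. ∎

From now on, fix this $p$ and write $\phi=\Phi(p)$. Since $\partial_cf<0$, the gate $c$ stays at zero, and $\nabla_mf=0$ at all later iterates.

### B.3 Encoding

Identify the subspace $\mathcal H=\{(ap,b,\xi\phi)\}$ isometrically with $\mathbb R^3$. In it, consider the cone

$$
\mathcal K=\{(a,b,\xi):\ a-\theta\xi\le b,\ \ (1-\theta^2)a\le b,\ \ a\ge0\}.
$$

**Lemma B.3.** *Let $w\in\mathcal H$. If $\mathrm{Proj}_{\mathcal K}(w)$ has $0\le\xi\le r$ and $b\le1/4$, then it equals $\mathrm{Proj}_{\mathcal W}(w)$.*

*Proof.* The orthogonal projection onto $\mathcal H$ maps $\mathcal W$ into $\mathcal K$. Hence $\mathrm{dist}(w,\mathcal W)\ge\mathrm{dist}(w,\mathcal K)$, and it suffices to show that $(a,b,\xi)=\mathrm{Proj}_{\mathcal K}(w)$ lies in $\mathcal W$. Only the constraints indexed by $p'\in\mathcal D$ need checking. Put $\xi'=\min\{\xi,\theta a\}$. By $\Phi\ge0$ and (4.1),

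$$
\begin{aligned}
a\langle p',p\rangle-\theta\xi\langle\Phi(p'),\phi\rangle&\le a-\theta\xi'-a\big(1-\langle p',p\rangle\big)+\theta\xi'\big(1-\langle\Phi(p'),\phi\rangle\big)\\
&\le a-\theta\xi'=\max\{a-\theta\xi,(1-\theta^2)a\}\le b.\qquad∎
\end{aligned}
$$

**Lemma B.4.** *There is $t_2\in[4t_1,5t_1]$ with $k_{t_2}=0$ such that $x_{t_2}=\xi_{t_2}\phi$ with $\xi_{t_2}\ge2^{-11}\theta$, and all other variables vanish at time $t_2$.*

*Proof.* **Step 1: an invariant.** We claim that for $t_1\le t\le5t_1$:

- $w_t=(a_tp,b_t,\xi_t\phi)$ and $y_t=\upsilon_t\phi$, with $0\le a_t\le a_*$ and $b_t\le1/8$;
- the planar vector $(\xi_t,\upsilon_t)$ lies in the sector of angles $[0,Q_t\arctan h]$;
- its length $\rho_t$ is at most $\theta(a_*-a_t)e^{h^2t/2}$.

By (H3), the last bound is at most $\tau$, so $\lambda,s,s'$ remain zero. The claim holds at $t_1$. Assume it at time $t<5t_1$, drop the time index, and mark the next iterate by $+$.

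The gradient step sends $(\xi,\upsilon)$ to $(\tilde\xi,\tilde\upsilon)=(\xi-h\sigma\upsilon,\upsilon+h\sigma\xi)$. This is a rotation by $\sigma\arctan h$ followed by a dilation by $\sqrt{1+h^2}$. All angles involved are $o(1)$, so $\tilde\xi\ge0$. The optimality conditions for the projection onto $\mathcal K$ read

$$
(a^+,b^+,\xi^+)=(a,b-\eta\nu,\tilde\xi)+\mu_1(-1,1,\theta)+\mu_2(\theta^2-1,1,0)+\mu_3(1,0,0).\tag{B.3}
$$

Here $\mu_1,\mu_2,\mu_3\ge0$, and each is positive only if the corresponding constraint of $\mathcal K$ is tight.

If $\mu_1>0$, then $\xi^+>0$ and $a^+=b^++\theta\xi^+>0$, so $\mu_3=0$. If $\mu_1$ or $\mu_2$ is positive, then $b^+\le a^+$. In all cases, therefore,

$$
0\le\mu_1\le a-a^+,\qquad b^+\le\max\{b,a^+\}.\tag{B.4}
$$

Put $\upsilon^+=\tilde\upsilon_+$. Clipping replaces a negative angle by zero, and adding $\theta\mu_1$ to $\tilde\xi$ cannot increase the angle. So the angle bound is preserved. Also $\rho^+\le\sqrt{1+h^2}\rho+\theta(a-a^+)$, so the length bound is preserved. In particular $\xi^+,\upsilon^+\le r$. By Lemma B.3, these values are the true SGDA update, which proves the claim.

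**Step 2: $m$ and $b$ vanish by time $4t_1$.** While $a^+>0$, (B.3) shows that $b+2a$ decreases by at least $\eta\nu=1/(8t_1)$ per step. It starts at no more than $3/8$, so $a_{4t_1}=0$. At the step where $a>0=a^+$, we have $\mu_1=0$. Hence $\mu_2>0$ and $b^+=0$. By (B.4), $a=b=0$ from then on.

**Step 3: the seed is large.** We first note that $\|(\tilde\xi,\tilde\upsilon_+)\|\ge\rho$. This is clear if $\tilde\upsilon\ge0$. Otherwise $\sigma=-1$ and $\upsilon<h\xi$, so $\tilde\xi^2\ge\xi^2+2h\xi\upsilon\ge\rho^2$. Since the angle is at most $\pi/3$, it follows that

$$
\rho^+\ge\rho+\theta\mu_1/2.\tag{B.5}
$$

Consider the first step with $\mu_2>0$, which exists by Step 2. The earlier values of $\mu_1$ sum to $a_*-a$, so $\rho\ge\theta(a_*-a)/2$. At this step $(1-\theta^2)a^+=b^+\ge a^+-\theta\xi^+$, so $\xi^+\ge\theta a^+$. Nonexpansiveness of the projection gives $a^+\ge a-\eta\nu-h\upsilon=a-o(1)$.

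Use the first estimate if $a\le a_*/2$, and the second otherwise. Either way, $\rho^+\ge\theta a_*/4\ge2^{-11}\theta$. By (B.5), this bound persists.

Finally, take $t_2=5t_1-k_{5t_1}$. Then $k_{t_2}=Q_{t_2}=0$, so $\upsilon_{t_2}=0$ and $\xi_{t_2}=\rho_{t_2}$. ∎

### B.4 Amplification

Once $\|x_t\|$ exceeds $\tau$, unrecorded examples activate $\lambda$ and $s'$, and $x_t$ may leave the ray through $\phi$. We control this effect coordinatewise.

**Lemma B.5.** *The averaged iterate satisfies $\bar x_T\ge4\tau\phi$.*

*Proof.* **Step 1: an invariant.** We claim that for $t_2\le t\le T$:

(i) $m_t=0$, $b_t=0$, and $|x_{q+1}-x_q|\le n^{-3/4}x_q$ for $t_2\le q<t$;

(ii) $|y_t-hQ_tx_t|\le n^{-1/2}k_t\,hx_t$;

(iii) $\|\lambda_t\|+s_t\le\gamma\eta rU_t$ and $s_t'\le\gamma\eta r^2U_t$;

(iv) $0\le\lambda_t\le\gamma\eta\sum_qx_q$, where the sum is over $\max\{t_2,t-k'_t\}\le q<t$.

These hold at $t_2$. Assume them at time $t<T$. Then $x_t$ has the same support as $\phi$, and $y_t,\lambda_t$ vanish outside it. By Lemma B.2, $P_{j_t}x_t=P_{j_t}\lambda_t=0$ unless $\chi_t=1$.

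Since $k'_t\le\ell$, (i) and (iv) give $\lambda_t\le2\gamma\eta k'_tx_t$. Also (iii) gives $s_t'\le\gamma\eta k_t'$. As $4\gamma^2\le1$, we obtain

$$
0\le\gamma\eta P_{j_t}(\lambda_t+2s_t'x_t)\le d_tx_t .
$$

The gradient step in $x$ is $\tilde x=x_t-h\sigma_ty_t-\gamma\eta P_{j_t}(\lambda_t+2s'_tx_t)$. By (ii),

$$
\big|\tilde x-(1-h^2\sigma_tQ_t)x_t\big|\le\big(h^2\ell n^{-1/2}+d_t\big)x_t.\tag{B.6}
$$

In particular, $|\tilde x-x_t|\le\widetilde O(1/n)\,x_t$.

Let $\omega_t=\min\{1,r/\|\tilde x\|\}$. Since $\|x_t\|\le r$, we have $\omega_t=1-\widetilde O(1/n)$. The point $(0,0,\omega_t\tilde x)$ is the projection of $(0,-\eta\nu,\tilde x)$ onto $\{b\ge0,\|x\|\le r\}$, a superset of $\mathcal W$. It lies in $\mathcal W$, so it equals $w_{t+1}$. This proves (i).

The norm constraint on $y$ is inactive because $h(\ell+2)\le1$. Hence $y_{t+1}=(y_t+h\sigma_tx_t)_+$. At a reflection, (ii) gives $y_t\le hx_t$, so $y_{t+1}=0$ as required. At any other step,

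$$
|y_{t+1}-hQ_{t+1}x_{t+1}|\le\big(n^{-1/2}k_t+\ell n^{-3/4}\big)hx_t\le n^{-1/2}(k_t+1)hx_{t+1}.
$$

This proves (ii).

Next, $\|P_{j_t}x_t\|\le r\chi_t$. The description of the cone projection in Section B.1 gives

$$
\begin{aligned}
\|\lambda_{t+1}\|+s_{t+1}&\le\big(\|\lambda_t\|+s_t+\gamma\eta(r\chi_t-\tau)\big)_+\le\gamma\eta rU_{t+1},\\
s'_{t+1}&\le\big(s'_t+\gamma\eta(r^2\chi_t-\tau^2)\big)_+\le\gamma\eta r^2U_{t+1}.
\end{aligned}
$$

These bounds are $o(1)$, so the constraint $s\le1/4$ is inactive. This proves (iii). If $U_{t+1}=0$, then $\lambda_{t+1}=0$. Otherwise $k'_{t+1}=k'_t+1$ and $0\le\lambda_{t+1}\le\lambda_t+\gamma\eta x_t$. This proves (iv).

**Step 2: growth.** For $t\ge t_2$, define scalars by $\xi_{t+1}=\omega_t\exp(-h^2\sigma_tQ_t)\xi_t$. Take logarithms in (B.6) on the support of $\phi$, using $|\log(1+a)-a|\le a^2$ for $|a|\le1/2$. The accumulated error in any coordinate is at most

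$$
2\sum_td_t+2h^2T\big(\ell n^{-1/2}+h^2\ell^2\big)\le\frac1{50}+o(1)\le\frac1{10}.
$$

Therefore

$$
e^{-1/10}\xi_t\phi\le x_t\le e^{1/10}\xi_t\phi .\tag{B.7}
$$

Fix $t\in[(1-\beta)T-1,T-1]$. Suppose first that $\omega_q=1$ for all $q\in[t_2,t)$. Then Lemma B.4, (B.2) and (H3) give

$$
\xi_t\ge2^{-11}\theta\exp\Big(\frac{h^2}2\big((1-3\beta)T-5t_1-1\big)-h^2\ell^2\Big)\ge(1-o(1))r .
$$

Otherwise, let $q<t$ be the last step with $\omega_q<1$. Then $\|x_{q+1}\|=r$, so $\xi_{q+1}\ge e^{-1/10}r$ by (B.7). By (B.2), $\xi_t\ge e^{-h^2\ell^2}\xi_{q+1}$.

In both cases (B.7) gives $x_t\ge r\phi/2$. There are at least $\beta T$ such times $t$, and every $x_t$ is nonnegative. Hence $\bar x_T\ge\beta r\phi/2=4\tau\phi$. ∎

### B.5 Population Risks

The point $w^*=(0,0,0)$ belongs to $\mathcal W$, and $F(w^*,v)\le0$ for every $v$. So the infima in Definition 1 are nonpositive. Also $R(w)\ge F(w,0)=\nu b\ge0$ for every $w$.

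For the primal risk, work on the good event. Choose $\lambda=\phi/4$, $s=1/4$ and all other dual variables zero. The diagonal entries of $\mathbb E_jP_j$ are at least $1/2$, so $R(\bar w_T)\ge\frac\gamma4(2\tau-\tau)$. Thus $\triangle^p\ge\gamma\tau/8=\beta^2r/128$. The whole argument so far remains valid with $s'\equiv0$, which gives the statement for bilinear games.

For the weak risk, choose the fixed point $v'$ with $s'=1/4$ and all other coordinates zero. Since $\mathbb E\|\bar x_T\|^2\ge8\tau^2$,

$$
\triangle^w\ge\mathbb EF(\bar w_T,v')\ge\frac\gamma4\Big(\frac12\mathbb E\|\bar x_T\|^2-\tau^2\Big)\ge\frac34\gamma\tau^2\ge\frac{\beta^3r^2}{256}.\qquad∎
$$

## C Proofs on Population Risks

### C.1 Proof of Theorem 2

We begin with the upper bounds, which are trivial if $\Gamma=1$. If $\Gamma<1$, then $T/n=O(\log n)$ and $\epsilon_T=\widetilde O(\Gamma)$. Moreover $\mathcal E$ and $\epsilon_n$ are $O(n^{-1/2})$. Apply Theorem 1 with $t_0=n$.

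For the lower bounds, let $\eta\le\alpha/\sqrt n$. Put $\zeta=L^2\eta^2T$ and $\zeta'=\min\{\zeta,\log n\}$, so that $\Gamma=n^{-1/2}e^{\zeta'/2}$. Choose $\beta=1/\log n$, define $h$ by $h^2T=(1-\beta)^2\zeta'$, and let $t_1$ be the least even integer satisfying (H2).

We have $h^2\le L^2\eta^2\zeta'/\zeta$ and $(\zeta'/\zeta)\log(2+\zeta)\le\log(2+\zeta')$. It follows that $h^2t_1=O(\log\log n)$. Also $(1-3\beta)h^2T\ge\zeta'-5$. So there is $C=C(L,\alpha)\ge1$ such that, for large $n$, (H1)–(H3) hold whenever

$$
n^{-1/2}\log^Cn\le r\le\Gamma\log^{-C}n .
$$

If this interval is nonempty, apply Proposition 5 at its right endpoint. This gives $\mathcal R^s\ge\mathcal R^p=\widetilde\Omega(\Gamma)$ and $\mathcal R^w=\widetilde\Omega(\Gamma^2)$. If it is empty, then $\Gamma=\widetilde O(n^{-1/2})$. In either case, the general lower bound $\Omega(n^{-1/2})$ completes the proof. ∎

### C.2 Proof of Theorem 3

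Take $L=1$, $\beta=1/16$, $r=1/4$, $h^2T=4\log n$ and $t_1=2\lfloor T/200\rfloor$. Conditions (H1) and (H2) hold if $C$ is large. In (H3), the middle term is $64\sqrt n$, the left side is at most $128n^{1/10}$, and the right side is at least $2^{-11}n^{3/2}$. So (H3) holds as well. By (B.1), for large $C$ every index is recorded with probability $1-o(1)$. Together with Lemma B.1, this defines an event of probability at least $1/2$.

We now change the features. Give each $A\in\mathcal A$ an independent uniform word of length $M=2^{15}n$ over $128$ letters. Two words agree in more than $M/64$ places with probability at most $e^{-2M/128^2}=e^{-4n}$. There are at most $16^n$ pairs, so some choice of words has no such pair. Encode each letter by a standard basis vector and normalize. This gives nonnegative unit vectors $\phi_A\in\mathbb R^{128M}$ with $\langle\phi_A,\phi_{A'}\rangle\le1/64$ for $A\ne A'$.

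Restrict $\mathcal D$ to those $p$ whose nonzero entries are at least $2\theta$, and put $\Phi(p)=\phi_{\mathrm{supp}(p)}$. If $p,p'$ have different supports, then $1-\langle p,p'\rangle\ge2\theta^2$. So (4.1) still holds. Let $x,y\in\mathbb R^{128M}$, delete $\lambda,s,s'$, and replace the last two terms of (4.2) by

$$
\gamma\,\mathrm{dist}(x,\mathcal C_j)^2,\qquad\mathcal C_j=\mathrm{conv}\big(\{0\}\cup\{r\phi_A:j\in A\}\big).
$$

This term is convex and $2\gamma$-smooth, and its gradient has norm at most $2\gamma r$. Hence Assumptions 1 and 2 still hold, now in dimension $O(n)$.

Work on the event above, and let $A$ be the set of labels in $S$. Lemma B.2 is unchanged. Since all indices are recorded, $p$ has support $A$ and belongs to the restricted $\mathcal D$. Thus $\phi=\phi_A$.

For every training example, the new term has zero gradient on the segment $[0,r\phi]$. Lemmas B.3 and B.4 use only (4.1) and the fact that $\Phi$ takes nonnegative unit values, so they remain valid. After time $t_2$, the updates in Lemma B.5 keep $x_t$ on this segment and keep $y_t$ a multiple of $\phi$. That lemma therefore applies with $\lambda=s=s'=0$, and it gives $\bar x_T\ge r\phi/32$.

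If $j\notin A$, every point of $\mathcal C_j$ has inner product at most $r/64$ with $\phi$. Hence $\mathrm{dist}(\bar x_T,\mathcal C_j)\ge r/64$. At least half of the labels lie outside $A$, so $F(\bar w_T,0)\ge\frac\gamma2(r/64)^2$. As before, $F(w,0)\ge0$ and $F(w^*,v)\le0$ for all $w,v$. We conclude that $\min\{\triangle^w,\triangle^p\}\ge\frac\gamma4(r/64)^2$. ∎

### C.3 Proof of Theorem 4

Let $L_0$ solve $n^{-1/2}e^{KL_0^2/4}=1/(4L_0)$. For large $n$ we have $L_0\ge1$ and $KL_0^2\le2\log n$.

Suppose first that $1\le L\le L_0$. Take

$$
\beta=\tfrac1{16},\qquad h=\tfrac{15}{16}L\eta,\qquad r=n^{-1/2}e^{KL^2/4},\qquad t_1=2\big\lceil128\,n\log(16(2+K))\big\rceil .
$$

Then (H1) and (H2) hold, and $t_1\le T/100$ if $K_0$ is large. In (H3), the middle term is $256e^{KL^2/4}$, the left side is at most $128e^{KL^2/40}$, and the right side is at least $2^{-11}e^{KL^2/3}$. So (H3) holds once $K_0\ge160$. Since $r\ge r_L$, Proposition 5 gives the claim.

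If $L>L_0$, use the instance built for $L_0$. It is also $L$-smooth, and it has $r=1/(4L_0)\ge\frac14(\log n)^{-1/2}\ge r_L/4$. ∎
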